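# Counting the critical points of generalized Rayleigh-quotients: The Euclidean distance degree of best multilinear rank approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the number of complex critical points of the best multilinear rank approximation problem for a generic tensor of any order, any size and any multilinear rank. This extends the theorem of Friedland and Ottaviani, which treats rank $(1,\dots,1)$. The number is obtained from one coefficient of an explicit rational function by subtracting explicit multiples of the numbers for smaller ranks. The result also covers tensors with symmetries and the generalized Rayleigh-quotient of a generic symmetric matrix. For example, a generic $3\times3\times3$ tensor has $1099$ critical approximations of rank $(2,2,2)$. For cubical tensors of order $r\ge3$ and side $n$, the number of critical approximations of fixed rank $(m,\dots,m)$ is $(r-1)^{rmn}$ up to polynomial factors.

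**Key words.** Grassmann manifold, generalized Rayleigh-quotient, multilinear rank, Euclidean distance degree, Chern–Schwartz–MacPherson class.

**AMS subject classifications.** 14C17, 14M15, 14N10, 15A69, 65K10

## 1. Introduction

This paper is concerned with the critical points of a trace function that underlies low-rank tensor approximation. Given a real symmetric matrix $A$ of size $n_1\cdots n_r$, one maximizes the *generalized Rayleigh-quotient*
$$\rho_A(P_1,\dots,P_r)=\operatorname{tr}\big(A(P_1\otimes\dots\otimes P_r)\big)\tag{1.1}$$
over orthogonal projectors $P_j$ of rank $m_j$ on $\mathbb R^{n_j}$. Curtef, Dirr and Helmke [5] introduced this function, derived its critical point equations and designed algorithms to solve them. For $r=1$ and generic $A$ the equations have $\binom{n_1}{m_1}$ solutions. We ask how many solutions they have in general.

As usual, solutions are counted over $\mathbb C$. The count is then constant for generic data. It measures the algebraic complexity of the problem and bounds the number of real solutions. Three choices of $A$ are of particular interest.

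(i) For $A=\operatorname{vec}(T)\operatorname{vec}(T)^\top$, problem (1.1) is the best approximation of a tensor $T$ by one of multilinear rank $(m_1,\dots,m_r)$ [7]. The number of critical approximations is the *Euclidean distance degree* [9] of the variety of such tensors.

(ii) If $T$ is symmetric or skew-symmetric in some of its modes, one may require the same of its approximation.

(iii) For generic $A$, the critical points are the multilinear analogues of the invariant subspaces of a symmetric matrix.

For matrices, (i) is answered by the singular value decomposition. Friedland and Ottaviani [12] settled rank $(1,\dots,1)$, also for partially symmetric tensors. Later work on that case includes real averages [8], asymptotics [18] and other inner products [14]. For higher ranks, generic uniqueness of the best approximation is shown in [12], and linear constraints on critical approximations are found in [10]. To our knowledge, the number of critical points has remained unknown except in cases that reduce to matrices or to rank one.

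Our main result, Theorem 3.1, gives this number for all formats and ranks. The starting point is the description of Euclidean distance degrees by Euler characteristics, due to Aluffi and Harris [1] for smooth varieties and to Maxim, Rodriguez and Wang [16] for singular ones. Two difficulties arise beyond rank one. First, the variety is singular. We work on its standard resolution and determine all additional critical manifolds. Second, its intersection with the isotropic quadric is highly singular, because the Gram matrices of all modes can degenerate at once. We diagonalize them by symmetric elimination with $1\times1$ and $2\times2$ pivots, as in Bunch and Parlett [3]. Geometrically these are charts of the space of complete quadrics [6]. The competition between pivots of different modes is then governed by a hyperplane arrangement.

We treat real data and their complexification. The Hermitian version of (1.1) is not considered.

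Section 2 collects the tools. Section 3 states the formula, discusses its applications and proves it. Section 4 evaluates it for $3\times3\times3$ tensors and determines the growth rate. One lemma is proved in the Appendix.

## 2. Preliminaries

### 2.1. Tensors of fixed multilinear rank

Over $\mathbb C$ we may write $A=TT^\top$, where $T$ has $s$ columns. We regard the column index as an additional mode which is not truncated. Thus we put
$$V=\mathbb C^{n_0}\otimes\dots\otimes\mathbb C^{n_r},\qquad m_0=n_0=s,\qquad M=m_0m_1\cdots m_r,$$
and write $\mathbf m=(m_0,\dots,m_r)$ and $\mathbf n=(n_0,\dots,n_r)$, with $1\le m_j\le n_j$. Problem (i) is the case $s=1$, in which mode $0$ is omitted from the notation. All spaces carry the standard *bilinear* form $\langle\cdot,\cdot\rangle$.

For $X\in V$, let $K_j$ be the column space and $L_j\subset\bigotimes_{i\ne j}K_i$ the row space of its $j$-th unfolding. Let $\mathcal X_{\mathbf k}$ be the set of tensors with $\dim K_j=k_j$ for all $j$. We call $\mathbf k$ *admissible* if this set is not empty; in particular $\mathbf 0$ is admissible. Then $\mathcal X_{\mathbf k}$ is open in the vector bundle $\bigotimes K_j$ over $\prod\mathrm{Gr}(k_j,n_j)$. It is smooth and irreducible, and its real points are Zariski dense. If $W_j$ is a complement of $K_j$, then
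$$\mathrm T_X\mathcal X_{\mathbf k}=\Big(\bigotimes_jK_j\Big)\oplus\bigoplus_j\,(W_j\otimes L_j).\tag{2.1}$$

The critical points of the squared distance from $T$ are those of
$$h(X)=2\langle T,X\rangle-\langle X,X\rangle .$$

**Lemma 2.1.** *Let $\mathcal C_{\mathbf k}=\{(X,Y):X\in\mathcal X_{\mathbf k},\ Y\perp \mathrm T_X\mathcal X_{\mathbf k}\}$, and let $\mathcal B\subset\mathcal C_{\mathbf k}$ be constructible and not dense. For generic $T$, the function $h$ has finitely many critical points $X$ on $\mathcal X_{\mathbf k}$. They are non-degenerate and satisfy $(X,T-X)\notin\mathcal B$.*

*Proof.* The variety $\mathcal C_{\mathbf k}$ is smooth and irreducible of dimension $\dim V$. The critical scheme is the fiber over $T$ of the map $(X,Y)\mapsto X+Y$. The generic fiber is finite and reduced, and the image of $\mathcal B$ is not dense. ∎

We denote the number of these points by $\mathrm{ED}(\mathbf k)$. In particular $\mathrm{ED}(\mathbf 0)=1$.

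Let $G=\prod_j\mathrm{Gr}(m_j,n_j)$ and $d=\dim G$. Let $E\to G$ be the vector bundle with fiber $E_U=\bigotimes U_j$ over $U=(U_j)$. If the form is non-degenerate on each $U_j$, the orthogonal projectors $P_j$ exist. Then $h|_{E_U}$ has the single critical point $(\bigotimes P_j)T$, with value $\rho_A$. By Lemma 2.1, $\mathrm{ED}(\mathbf m)$ is therefore the number of complex critical points of $\rho_A$ at which the projected tensor has multilinear rank $\mathbf m$.

### 2.2. Integration on products of Grassmannians

Throughout, $b(w)=w/(1-w)$. Let $f$ be a power series in variables $x_{ja}$, $1\le a\le m_j$, which is symmetric in the variables of each mode. Define
$$\int_{\mathbf m,\mathbf n}f=\Big[\prod_{j,a}x_{ja}^{\,n_j-1}\Big]\ f\cdot\prod_j\Big(\frac1{m_j!}\prod_a(1-x_{ja})^{n_j}\prod_{a\ne c}b(x_{ja}-x_{jc})\Big),\tag{2.2}$$
where the bracket extracts a coefficient. Interpret the $x_{ja}$ as the Chern roots of $U_j^*$. The integration formula for Grassmannians [15] and the identity $\mathrm T\,\mathrm{Gr}=n\,U^*-U^*\otimes U$ in K-theory give
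$$\int_{\mathbf m,\mathbf n}f=\int_Gc(\mathrm T^*G)\,f.\tag{2.3}$$

### 2.3. The rational function of a cone

To a simplicial cone $R=\{\ell_1\ge0,\dots,\ell_p\ge0\}\subset\mathbb R^p$ we assign
$$\Omega_R=\frac{|\det(\ell_1,\dots,\ell_p)|}{\ell_1\cdots\ell_p}.$$
This extends uniquely to pointed full-dimensional polyhedral cones so that it is additive under subdivision. It is the Laplace transform of the dual cone; see [2].

### 2.4. Chern–Schwartz–MacPherson classes

Let a torus act on a smooth variety, and let $o$ be a fixed point with nonzero tangent weights. For an invariant constructible function $\alpha$, let $\langle\alpha\rangle_o$ be the restriction to $o$ of its equivariant Chern–Schwartz–MacPherson class, divided by the product of the tangent weights. We identify sets with their indicator functions and omit $o$ when it is the origin of a representation. The weight of a coordinate is the weight of its axis. Put $[w]=1+1/w$. We use the following facts [11, 17, 20, 21].

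**(C1)** The quantity $\langle\alpha\rangle_o$ is additive in $\alpha$. It depends only on an invariant Zariski neighborhood of $o$ and is unchanged by equivariant closed embeddings. For a representation $W$ with weights $w_i$, one has $\langle W\rangle=\prod[w_i]$. Requiring the $i$-th coordinate to be nonzero replaces $[w_i]$ by $1/w_i$.

**(C2)** Let $\mu$ be proper and equivariant, with finitely many fixed points $o'$ over $o$, all with nonzero weights. Then $\langle\mu_*\alpha\rangle_o=\sum_{o'}\langle\alpha\rangle_{o'}$.

**(C3)** Let $W$ be a representation of $\prod\mathrm{GL}_{m_j}$ with nonzero weights, and let $\alpha$ be invariant. Then $\mathsf s_\alpha=\langle\alpha\rangle/\langle W\rangle$ is a symmetric power series. If the associated bundle on $G$ is globally generated and $\zeta$ is a generic section, then
$$\int_G\alpha\circ\zeta\;d\chi=\int_Gc(\mathrm TG)\,\mathsf s_\alpha .$$
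The left side is the integral with respect to the Euler characteristic.

The next lemma is proved in the Appendix.

**Lemma 2.2.** *Let $W$ and $W'$ be torus representations with nonzero weights. Let $f(w)$ be a polynomial on $W$, possibly zero. Let $Q_w$ be a quadratic form on $W'$, polynomial in $w$ and non-degenerate at $w=0$. If $f(w)$ and $Q_w(z)$ both have weight $u$, then*
$$(1+u)\langle f+Q\ne0\rangle-\langle W\times W'\rangle=(-1)^{\dim W'}\big((1+u)\langle f\ne0\rangle-\langle W\rangle\big),$$
*where $\{f\neq0\}$ is taken in $W$.*

By inclusion and exclusion, the identity remains true if some coordinates of $W$ are required to be nonzero in all four terms.

## 3. The critical points of the generalized Rayleigh-quotient

A *pivot pattern* $\pi$ on $\{1,\dots,m\}$ is a sequence $\beta_1,\dots,\beta_p$ of disjoint subsets, each with one or two elements. We allow $p=0$. Let $\kappa$ be the number of indices not covered. Put $v_i=2x_a$ if $\beta_i=\{a\}$, and $v_i=x_a+x_{a'}$ if $\beta_i=\{a,a'\}$. The *weight* of the pattern is
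$$\omega_\pi=(-1)^{\kappa(\kappa+1)/2}\ \frac{\displaystyle\prod_{1\le a\le c\le m}b(x_a+x_c)}{\displaystyle\prod_{i=1}^p\ \prod_{a\in\beta_i}\ \prod_{c\notin\beta_1\cup\dots\cup\beta_{i-1},\ c\ne a}b(x_c-x_a)}.\tag{3.1}$$

Let $\boldsymbol\pi=(\pi_1,\dots,\pi_r)$ consist of one pattern for each mode $j\ge1$, written in the variables $x_{ja}$. For a multi-index $\mathbf a=(a_1,\dots,a_r)$ with $1\le a_j\le m_j$, put
$$y_{\mathbf a}=x_{1a_1}+\dots+x_{ra_r}.$$
Introduce a real coordinate $\xi_{ji}$ for each pivot $\beta_{ji}$, and one further coordinate $u$. Call $\mathbf a$ *live* if every $a_j$ lies in a pivot $\beta_{ji_j}$, and in that case put $\xi_{\mathbf a}=\sum_j\xi_{ji_j}$. Otherwise call $\mathbf a$ *dead*.

The hyperplanes $\xi_{\mathbf a}=u$ cut the cone
$$\{(\xi,u):\ u\ge0,\quad 0\le\xi_{j1}\le\dots\le\xi_{jp_j}\ \text{ for all } j\}$$
into full-dimensional *regions* $R$. Let $R^+$ consist of the dead indices and of the live indices with $\xi_{\mathbf a}\ge u$ on $R$. Define
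$$\Phi_{\mathbf m}=\sum_{\boldsymbol\pi}\omega_{\pi_1}\cdots\omega_{\pi_r}\sum_R\Omega_R(v,1)\prod_{\mathbf a\in R^+}b(y_{\mathbf a})^s.\tag{3.2}$$
Here $\Omega_R(v,1)$ is $\Omega_R$ evaluated at $\xi_{ji}=v_{ji}$ and $u=1$. The rational function $\Phi_{\mathbf m}$ does not depend on $n_1,\dots,n_r$.

Finally, for admissible $\mathbf k\le\mathbf m$ define the integer
$$e(\mathbf m,\mathbf k)=\int_{\mathbf m-\mathbf k,\ \mathbf n-\mathbf k}\ \frac{\prod' b(x_{0a_0}+\dots+x_{ra_r})}{\prod_j\prod_{c\le m_j-k_j}b(x_{jc})^{k_j}}.\tag{3.3}$$
In the numerator we set $x_{jc}=0$ for $c>m_j-k_j$, let each $a_j$ run from $1$ to $m_j$, and omit the factors that vanish identically. Note that $e(\mathbf m,\mathbf m)=1$ if $\mathbf m$ is admissible.

**Theorem 3.1.** *The function $\Phi_{\mathbf m}$ is a symmetric power series, and*
$$\sum_{\mathbf k\le\mathbf m\ \text{admissible}}e(\mathbf m,\mathbf k)\,\mathrm{ED}(\mathbf k)=\int_{\mathbf m,\mathbf n}\Phi_{\mathbf m}.\tag{3.4}$$
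*For $s=1$ this system is unitriangular, so it determines $\mathrm{ED}(\mathbf m)$ for every format and every admissible multilinear rank. Moreover, $e(\mathbf m,\mathbf k)=0$ whenever*
$$\sum_j(m_j-k_j)(n_j-m_j+k_j)<M-\prod_jk_j.\tag{3.5}$$

The proof occupies Sections 3.2 and 3.3.

### 3.1. Applications

#### 3.1.1. Best multilinear rank approximation

Let $s=1$. Suppose first that all $m_j=1$, and put $y=x_1+\dots+x_r$. Each mode has two patterns, with weights $\pm b(2x_j)$. The only region with $R^+=\emptyset$ has $\Omega_R(v,1)=1/\big((1-2y)\prod2x_j\big)$. Hence
$$\Phi=b(y)+\frac{1}{(1-y)\prod_j(1-2x_j)}.$$
The first summand yields $e(\mathbf m,\mathbf 0)$. The second yields the Friedland–Ottaviani number in the form given in [1].

At the other extreme, no subtraction is needed when the core is large.

**Corollary 3.2.** *If $s=1$, $\mathbf m$ is admissible and $\sum_jm_j(n_j-1)<M$, then $\mathrm{ED}(\mathbf m)=\int_{\mathbf m,\mathbf n}\Phi_{\mathbf m}$.*

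*Proof.* For $\mathbf k\ne\mathbf m$ let $\delta=\max_j(1-k_j/m_j)>0$. The left side of (3.5) is at most $\delta\sum m_j(n_j-1)$. The right side is at least $\delta M$. ∎

#### 3.1.2. Generic symmetric matrices

For generic $A$ the modes separate. Define the polynomial
$$p_{m,n}(t)=\int_{m,n}\ \sum_{\pi:\ \kappa=0}\frac{\omega_\pi\,e^{tv_p}}{v_1(v_2-v_1)\cdots(v_p-v_{p-1})}.\tag{3.6}$$

**Corollary 3.3.** *For a generic symmetric matrix $A$, the number of complex critical points of $\rho_A$ is*
$$\int_0^\infty e^{-t}\prod_{j=1}^rp_{m_j,n_j}(t)\,dt .$$

*Proof.* Take $s$ large and $T$ generic, and put $M'=m_1\cdots m_r$. Admissibility gives $k_0\le k_1\cdots k_r\le M'$. If $k_0<M'$, then (3.5) holds for large $s$, and Proposition 3.5 below shows that no critical point has this rank. The only remaining rank is $\mathbf k=(M',m_1,\dots,m_r)$, for which $e(\mathbf m,\mathbf k)=1$. So the required number is $\int\Phi_{\mathbf m}$.

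Expand the terms of (3.2) by total degree. Each has order at least $s|R^+|$, so only $R^+=\emptyset$ matters when $s>d$. This region is simplicial, with
$$\Omega_R(v,1)=\frac1{1-\sum_jv_{jp_j}}\ \prod_j\frac1{v_{j1}(v_{j2}-v_{j1})\cdots(v_{jp_j}-v_{j,p_j-1})}.$$
Now use the formal identity $1/(1-z)=\int_0^\infty e^{-t}e^{tz}\,dt$.

It remains to see that the sum in (3.6) is a power series. Let $s\to\infty$ in Theorem 3.1 with $r=2$ and $m_2=1$, and expand in $x_{21}$. This gives the claim with $(1-v_p)^{-i}$, $i\ge1$, in place of $e^{tv_p}$. These functions span a dense subspace of $\mathbb C[[v_p]]$. ∎

For example, $p_{1,3}=p_{2,3}=1-2t+2t^2$. This gives $3$, $61$ and $3583$ critical points for $r=1,2,3$.

#### 3.1.3. Tensors with symmetries

**Theorem 3.4.** *Let $s=1$, and replace each factor $\mathbb C^{n_j}$ of $V$, $j\geq 1$, by its $\nu_j$-th symmetric or exterior power, with the Frobenius form. In the exterior case assume $m_j\ge\nu_j$. Then (3.4) holds if each $a_j$ runs over the multisets, respectively subsets, of size $\nu_j$ in $\{1,\dots,m_j\}$. The sums of variables in $y_{\mathbf a}$, $\xi_{\mathbf a}$ and (3.3) are taken with multiplicity, and $\mathbf a$ is live if all its entries are covered.*

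The necessary changes to the proof are given at the end of Section 3.3.

### 3.2. Critical manifolds

We regard $h$ as a function on the total space of $E$.

**Proposition 3.5.** *For generic $T$, the critical scheme of $h$ on $E$ is smooth. It is the disjoint union of projective manifolds $F_X$, possibly empty, one for each admissible $\mathbf k\le\mathbf m$ and each critical point $X$ of $h$ on $\mathcal X_{\mathbf k}$. They satisfy*
$$(-1)^{\dim F_X}\chi(F_X)=e(\mathbf m,\mathbf k),$$
*and $F_X$ is empty if (3.5) holds.*

*Proof.* The submanifolds $E_{\mathbf k}=\{(U,X)\in E:X\in\mathcal X_{\mathbf k}\}$ partition $E$. Each fibers over $\mathcal X_{\mathbf k}$. The fiber over $X$ consists of the spaces $U_j=K_j\oplus S_j$ with $S_j\subset W_j$, so it is $G'=\prod\mathrm{Gr}(m_j-k_j,n_j-k_j)$. By (2.1), the normal bundle of $E_{\mathbf k}$ in $E$ along this fiber is
$$\mathcal N=\bigotimes_j(K_j\oplus S_j)\Big/\Big(\bigotimes_jK_j\oplus\bigoplus_jS_j\otimes L_j\Big).$$
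It is a subbundle of the trivial bundle with fiber $V/\mathrm T_X\mathcal X_{\mathbf k}$. Hence the vectors $Y\perp\mathrm T_X\mathcal X_{\mathbf k}$ generate $\mathcal N^*$.

A point $(U,X)\in E_{\mathbf k}$ is critical exactly when $X$ is critical on $\mathcal X_{\mathbf k}$ and the section of $\mathcal N^*$ given by $Y=T-X$ vanishes at $U$. Let $F_X\subset G'$ be the zero set of this section. By Bertini's theorem, the pairs $(X,Y)$ with a non-transversal section are not dense in $\mathcal C_{\mathbf k}$. By Lemma 2.1 they do not occur.

Thus $F_X$ is smooth of dimension $\dim G'-\operatorname{rk}\mathcal N$, which is the left side of (3.5) minus the right side. Moreover,
$$(-1)^{\dim F_X}\chi(F_X)=\int_{G'}c(\mathrm T^*G')\,\frac{c_{\rm top}(\mathcal N^*)}{c(\mathcal N)}.$$
The last fraction is the product of $b(w)$ over the Chern roots $w$ of $\mathcal N^*$. This is the integrand of (3.3).

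To check smoothness of the critical scheme, take local coordinates $\theta$ on $\mathcal X_{\mathbf k}$, $z$ along $G'$, and $\eta$ normal to $E_{\mathbf k}$. Then
$$h=h_0(\theta)+\eta^\top\psi(\theta,z)+O(|\eta|^2).$$
At a critical point, $h_0''$ is invertible by Lemma 2.1, and $\partial_z\psi$ is surjective by transversality. Let $(\dot\theta,\dot z,\dot\eta)$ lie in the kernel of the Hessian. The $z$-rows give $\dot\eta=0$. The $\theta$-rows then give $\dot\theta=0$, and the $\eta$-rows give $\partial_z\psi\,\dot z=0$. So the kernel is the tangent space of $F_X$. ∎

For a quadratic form $q$ of rank $\varrho$ and a linear form $g$ on $\mathbb C^M$, put
$$\alpha(q,g)=(-1)^{M-\varrho}\,\mathbf 1\{g\in\operatorname{im}q,\ q^{-1}(g)\ne0\}+(-1)^M\,\mathbf 1\{g=0\}.\tag{3.7}$$
Here $q^{-1}(g)=q(w)$ if $g=q(w,\cdot)$. Let $q_U$ and $g_U$ be the restrictions of $\langle X,X\rangle$ and $\langle T,X\rangle$ to $E_U$.

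**Proposition 3.6.** *For generic $T$, the left side of (3.4) equals $(-1)^d\int_G\alpha(q_U,g_U)\,d\chi$.*

*Proof.* We count the zeros of a logarithmic form, as in [4]. Let $Z^\circ\subset\mathbb P(E)$ be the set where $\langle T,X\rangle$ and $\langle X,X\rangle$ are both nonzero. Let $\varphi=\langle T,X\rangle^2/\langle X,X\rangle$.

On each line belonging to $Z^\circ$, the function $h$ has a single critical point. It is non-degenerate, with value $\varphi$. Conversely, a critical point of $h$ with $X\neq0$ satisfies $\langle T,X\rangle=\langle X,X\rangle$. This number is nonzero by Lemma 2.1, since $\mathcal X_{\mathbf k}$ has real points. Hence the critical scheme of $\varphi$ on $Z^\circ$ is the union of the $F_X$ with $X\ne0$.

Choose a resolution $Z\to\mathbb P(E)$ which is an isomorphism outside $\{\langle X,X\rangle=0\}$ and turns that set into a simple normal crossing divisor $D$. The divisors $H=\{\langle T,X\rangle=0\}$ form a base point free system on $Z$. For generic $T$, the divisor $D+H$ is therefore reduced with simple normal crossings.

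The form $d\log\varphi$ has residue $2$ along $H$ and a negative residue along every component of $D$. As a section of the logarithmic cotangent bundle, it has no zero on $D+H$. The top Chern number of this bundle is $(-1)^{d+M-1}\chi(Z^\circ)$. Since the Hessian is symmetric, the excess bundle along $F_X$ is $\mathrm T^*F_X$. The excess intersection formula [13, §6.3] gives
$$\sum_{\mathbf k\ne\mathbf 0}e(\mathbf m,\mathbf k)\,\mathrm{ED}(\mathbf k)=(-1)^{d+M-1}\chi(Z^\circ).\tag{3.8}$$

The fiber of $Z^\circ$ over $U$ is $\{g=1,\ q\ne0\}$, with $q=q_U$ and $g=g_U$. It is empty if $g=0$. Otherwise there are three cases.

- If $g\notin\operatorname{im}q$, the fiber is an affine bundle over $\{q\neq0\}\subset E_U/\ker q$. The base has a free $\mathbb C^*$-action, so $\chi=0$.
- If $g=q(w,\cdot)$ with $q(w)=0$, translation by $tw$ preserves $g=1$ and adds $2t$ to $q$. The fiber has a factor $\mathbb C^*$, so $\chi=0$.
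- If $g=q(w,\cdot)$ with $q(w)\ne0$, the fiber is an affine space times the complement of $\{z_1^2+\dots+z_{\varrho-1}^2=1\}$ in $\mathbb C^{\varrho-1}$. So $\chi=(-1)^{\varrho-1}$.

Thus (3.8) is the contribution of the first summand of (3.7). The second summand contributes $(-1)^{d-M}\chi(F_0)=e(\mathbf m,\mathbf 0)$. ∎

### 3.3. Evaluation of the Euler characteristic

Let $W$ be the space of tuples $(q_1,\dots,q_r,g)$, where $q_j$ is a quadratic form on $\mathbb C^{m_j}$ and $g$ is a linear form on $\mathbb C^M$. Regard $\alpha$ as the invariant function $\alpha(I_s\otimes q_1\otimes\dots\otimes q_r,\,g)$ on $W$. The entry $(q_j)_{ac}$ has weight $x_{ja}+x_{jc}$, and $g$ has $s$ coordinates of each weight $y_{\mathbf a}$.

The associated bundle on $G$ is generated by the quadratic forms on the spaces $\mathbb C^{n_j}$ and the linear forms on $V$. A change of bases turns a generic such section into the standard forms and a generic $T$. By (C3), (2.3) and Proposition 3.6, the left side of (3.4) is
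$$(-1)^d\int_Gc(\mathrm TG)\,\mathsf s_\alpha(x)=\int_{\mathbf m,\mathbf n}\mathsf s_\alpha(-x).$$
Theorem 3.1 therefore follows from the next statement.

**Proposition 3.7.** $\mathsf s_\alpha(-x)=\Phi_{\mathbf m}(x)$.

*Proof.* **Step 1: Elimination.** Consider one mode and drop its index. Split $\alpha$ into its parts on $\{q=0\}$ and $\{q\ne0\}$. For the second part, blow up $\{q=0\}$ and apply (C2). The weights of the entries of $q$ are distinct. So the fixed points over the origin correspond to these entries, that is, to the choices of a first pivot $\beta_1$.

In the chart of such a point, $q=t_1\hat q$, where the chosen entry of $\hat q$ equals $1$. The function to be evaluated is $\mathbf 1\{t_1\ne0\}\,\alpha$. The principal block $J_1$ of $\hat q$ on $\beta_1$ is $(1)$ or $\left(\begin{smallmatrix}*&1\\1&*\end{smallmatrix}\right)$. Its determinant is torus invariant and nonzero at the fixed point. Where it is nonzero, block elimination gives
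$$\hat q=L\,\operatorname{diag}(J_1,q')\,L^\top$$
with $L$ unipotent.

We take as new coordinates $t_1$, the entries of the Schur complement $q'$, the entries of $L^{-1}g$, and the remaining entries of $\hat q$ in the rows $\beta_1$. This change of coordinates is equivariant. We call the last group the *free coordinates*. Their weights are $x_c-x_a$ for $a\in\beta_1$ and $c\ne a$. Since $\alpha$ is invariant, we may replace $q$ by $t_1\operatorname{diag}(J_1,q')$.

Repeat this with $q'$, and then in every other mode. The branches of the procedure are indexed by the tuples $\boldsymbol\pi$. At the end of a branch,
$$q_j=\operatorname{diag}(\tau_{j1}J_{j1},\dots,\tau_{jp_j}J_{jp_j},0),\qquad \tau_{ji}=t_{j1}\cdots t_{ji}.$$
Here $\tau_{ji}$ has weight $v_{ji}$, and all $t_{ji}$ are required to be nonzero. The weights of the free coordinates are exactly the arguments of $b$ in the denominators of (3.1).

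**Step 2: Ordering the products of pivots.** The cone of the toric variety with coordinates $t_{ji}$ is $\{0\le\xi_{j1}\le\xi_{j2}\le\cdots\}$, where $\xi_{ji}$ is the order of vanishing of $\tau_{ji}$. Choose a unimodular subdivision refining all hyperplanes $\xi_{\mathbf a}=\xi_{\mathbf a'}$, and apply (C2) to the corresponding toric modification.

The fixed points correspond to the maximal cones $\sigma$. Their weights are nonzero because the $v_{ji}$ are linearly independent. By (C1), the toric and free coordinates together have class
$$c_\sigma=\Omega_\sigma(v)\prod_{w\ \rm free}[w].$$

Let $\xi^{(1)}>\dots>\xi^{(l)}$ be the distinct forms $\xi_{\mathbf a}$, ordered as on the interior of $\sigma$. Let $I_i$ be the set of live indices with $\xi_{\mathbf a}=\xi^{(i)}$, and let $I_0$ be the set of dead indices. Write $\tau^{(i)}$ for the monomial belonging to $\xi^{(i)}$, and $u_i$ for its weight.

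The condition $g\in\operatorname{im}q$ says that the dead coordinates of $g$ vanish. The corank of $q$ is $s|I_0|$, and
$$q^{-1}(g)=\sum_{i=1}^lQ_i/\tau^{(i)} .$$
Here $Q_i$ is a non-degenerate quadratic form in the coordinates of $g$ belonging to $I_i$. After multiplying the whole sum by a power of the invariant unit $\prod\det J_{ji}$, we may assume that the coefficients of each $Q_i$ are polynomials in the free coordinates.

**Step 3: Removing the forms $Q_i$.** Put $f_{l+1}=0$, $f_l=Q_l$ and, for $i<l$,
$$f_i=Q_i+\big(\tau^{(i)}/\tau^{(i+1)}\big)f_{i+1}.$$
These are polynomials on the chart of $\sigma$, and $f_i$ has weight $u_i$. Where the toric coordinates are nonzero, $q^{-1}(g)\ne0$ is equivalent to $f_1\ne0$.

Let $c_\sigma\gamma_i$ be the class of the set where $f_i$ and all toric coordinates are nonzero, keeping only the coordinates of $g$ in $I_i\cup\dots\cup I_l$. Put
$$\Pi_i=\prod_{\mathbf a\in I_i\cup\dots\cup I_l}[y_{\mathbf a}]^s,\qquad \varepsilon_i=(-1)^{s(|I_0|+\dots+|I_{i-1}|)}.$$
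The monomial in front of $f_{i+1}$ does not vanish on the sets considered. Lemma 2.2 therefore gives
$$\varepsilon_i\big((1+u_i)\gamma_i-\Pi_i\big)=\varepsilon_{i+1}\big((1+u_i)\gamma_{i+1}-\Pi_{i+1}\big),\qquad\gamma_{l+1}=0.$$

The two summands of (3.7) contribute $c_\sigma\varepsilon_1\gamma_1$ and $c_\sigma\varepsilon_{l+1}$. Divide the recursion by $1+u_i$ and sum over $i$. The fixed point then contributes
$$c_\sigma\sum_{i=1}^{l+1}\varepsilon_i\Pi_i\Big(\frac1{1+u_i}-\frac1{1+u_{i-1}}\Big)\tag{3.9}$$
to $\langle\alpha\rangle$. Here $u_{l+1}=0$, and the fraction containing $u_0$ is omitted. This also holds when $l=0$.

**Step 4: Summation.** Divide (3.9) by $\langle W\rangle$ and replace $x$ by $-x$, using $[-w]=-1/b(w)$.

The factor $\varepsilon_i\Pi_i/\prod_{\mathbf a}[y_{\mathbf a}]^s$ becomes the product of $b(y_{\mathbf a})^s$ over $I_0\cup\dots\cup I_{i-1}$. In a mode of rank $m$, the pivots and free coordinates together number $m(m+1)/2-\kappa(\kappa+1)/2$. Hence $c_\sigma/\prod_j\prod_{a\le c}[x_{ja}+x_{jc}]$ becomes $\Omega_\sigma(v)\prod_j\omega_{\pi_j}$.

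Now let $\sigma_i=\{(\xi,u):\xi\in\sigma,\ \xi^{(i)}\le u\le\xi^{(i-1)}\}$, with $\xi^{(0)}=\infty$ and $\xi^{(l+1)}=0$. Each cone $\{\xi\in\sigma,\ u\ge\xi^{(i)}\}$ is simplicial, so additivity gives
$$\Omega_{\sigma_i}(v,1)=\Omega_\sigma(v)\Big(\frac1{1-u_i}-\frac1{1-u_{i-1}}\Big).$$
The cones $\sigma_i$ subdivide the regions $R$, and $R^+=I_0\cup\dots\cup I_{i-1}$ when $\sigma_i\subset R$. Summing over $i$, $\sigma$ and $\boldsymbol\pi$ gives (3.2). ∎

*Proof of Theorem 3.4.* Define $E_U$ with the corresponding powers of the $U_j$. Formula (2.1) holds with these powers in the first summand, and with $W_j\otimes L_j$ embedded by symmetrization or antisymmetrization. Decomposing $E_U$ by degree in the $S_j$ shows again that $\mathcal N$ is a subbundle of $V/\mathrm T_X\mathcal X_{\mathbf k}$, with the stated Chern roots. So Section 3.2 carries over, apart from the explicit dimension count (3.5).

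In Step 2 above, the form induced by block diagonal $q_j$ splits according to the degree in each block. A summand vanishes if it involves an uncovered index. Otherwise it is a non-degenerate form times the monomial belonging to $\xi_{\mathbf a}$. Steps 3 and 4 use nothing else. ∎

## 4. Explicit counts

### 4.1. Tensors of size $3\times3\times3$

We evaluate (3.4) for $s=1$ and rank $(2,2,2)$. Every smaller admissible rank satisfies (3.5), so $\mathrm{ED}=\int\Phi$.

Apply Bott's formula with torus weights $(\lambda,0,-\lambda)$ on $\mathbb C^3$. It shows that $\int_{2,3}f$ is the constant term of
$$\frac{f(\lambda,-\lambda)}{b(\lambda)b(-\lambda)}+\sum_\pm\frac{f(0,\pm\lambda)}{b(\pm\lambda)b(\pm2\lambda)}.$$
The numerator of (3.1) vanishes at these points. Only patterns with $v_{j1}=0$ survive, through the residue of $\Omega_R$ at $\xi_{j1}=0$. This residue is the function $\Omega$ of the corresponding facet, or zero if there is none.

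At most one coordinate $\xi_j=\xi_{j2}$ remains in each mode. We identify $\mathbf a$ with the set of modes in which $a_j=2$, and write $\xi_{12}=\xi_1+\xi_2$ and so on. For a given family $R^+$, consider the patterns whose first pivots are single indices. Let $w$ be $\xi_1\xi_2\xi_3$ times the signed sum of their functions $\Omega$.

Reading Bott's formula backwards on $\mathrm{Gr}(2,3)=\mathbb P^2$, the family contributes the coefficient of $h_1^2h_2^2h_3^2$ in
$$w(2h_1,2h_2,2h_3)\ \prod_j(1-h_j+h_j^2)\prod_{\mathbf a\in R^+}b(y_{\mathbf a}).$$
Here $(x_{j1},x_{j2})=(0,h_j)$ if $\xi_j$ divides $w$. Otherwise the expression is symmetric in these two roots, which have sum $h_j$ and product $h_j^2$. The families of order at most six are listed below.

| $R^+$ | copies | $w$ | contribution of each |
|---|---|---|---|
| $\emptyset$ | 1 | $\dfrac1{1-\xi_{123}}$ | $3583$ |
| $\{123\}$ | 1 | $\dfrac{-\xi_1\xi_2\xi_3}{(1-\xi_{123})(1-\xi_{12})(1-\xi_{13})(1-\xi_{23})}$ | $-1080$ |
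| $\{12,123\}$ | 3 | $\dfrac{-\xi_1\xi_2}{(1-\xi_{12})(1-\xi_{13})(1-\xi_{23})}$ | $-420$ |
| $\{12,13,123\}$ | 3 | $\dfrac{\xi_1\xi_2\xi_3}{(1-\xi_1)(1-\xi_{12})(1-\xi_{13})(1-\xi_{23})}$ | $24$ |
| $\{1,12,13,123\}$ | 3 | $\dfrac{-\xi_1(2-\xi_1)}{(1-\xi_1)(1-\xi_{23})}$ | $-72$ |

The total is $3583-1080-1260+72-216=1099$. A generic complex $2\times2\times2$ tensor has tensor rank two. So this is also the number of critical approximations by a sum of two rank-one tensors.

The same method gives all values for this format.

| rank | $(1,1,1)$ | $(2,2,1)$ | $(2,2,2)$ | $(3,2,2)$ | $(3,3,1)$ | $(3,3,2)$ | $(3,3,3)$ |
|---|---|---|---|---|---|---|---|
| $\mathrm{ED}$ | 37 | 49 | 1099 | 61 | 3 | 3 | 1 |

These values were computed by hand, with two consistency checks.

- For $3\times3$ matrices and rank $(2,2)$, the right side of (3.4) is $61-32-32=-3$. The singular value decomposition gives $3-2\cdot3=-3$ for the left side.
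- The value $49$ arises as $61-12$ from $s=3$ and $(m_1,m_2)=(2,1)$. With $s=1$ and rank $(2,2,1)$, equation (3.4) without its term for $\mathbf k=\mathbf 0$ reads $49-2\cdot37=3583-2232-1816+416+24$, and both sides equal $-25$.

### 4.2. Growth with the dimension

Let $s=1$, and write $\mathrm{ED}(m;n)$ for the case $m_j=m$, $n_j=n$. For $r=2$ this is $\binom nm$. For higher order the growth is exponential, at the $m$-th power of the rate for rank one.

**Theorem 4.1.** *Let $r\ge3$ and $n>m$. Put $d=rm(n-m)$ and $c=m^r+rm(m+1)$. Then*
$$\mathrm{ED}(1;n-m)^m\ \le\ \mathrm{ED}(m;n)\ \le\ (r-1)^d\big((r+1)(d+1)\big)^c.$$
*In particular, $\log\mathrm{ED}(m;n)=rmn\log(r-1)+O(\log n)$ for fixed $r$ and $m$.*

*Proof.* For the lower bound, take
$$T=\Big(\sum_{a\le m}e_a^{\otimes r}\Big)\oplus\epsilon^{2-r}T',$$
with $T'$ generic of side $n-m$. Let $U_j$ be the graph of $\epsilon B_j$, where $B_j$ has columns $z_{j1},\dots,z_{jm}$. Then
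$$\rho_A=m+\epsilon^2\sum_{a=1}^m\phi(z_{1a},\dots,z_{ra})+O(\epsilon^4),\qquad \phi=2T'(z_1,\dots,z_r)-\sum_j\langle z_j,z_j\rangle .$$

By Lemma 2.1, each critical rank-one approximation of $T'$ has the form $\lambda\,w_1\otimes\dots\otimes w_r$ with $\lambda\neq0$ and $\langle w_j,w_j\rangle=1$. It gives the critical point $z_j=\theta w_j$ of $\phi$, where $\lambda\theta^{r-2}=1$. In polar coordinates the Hessian there is block diagonal. The angular block is invertible by Lemma 2.1, and the radial block has eigenvalues $2(r-2)$ and $-4$.

By the implicit function theorem, each $m$-tuple of these points yields a non-degenerate critical point of $\rho_A$ for small $\epsilon\neq0$. Its core is close to $\sum e_a^{\otimes r}$, so it has full multilinear rank. These points persist when $T$ is perturbed to a generic tensor.

For the upper bound, Lemma 2.1 allows us to assume that each $U_j$ is the graph of a matrix $B_j$. Introduce $c$ further unknowns: the core $C$, the Gram matrices $q_j=I+B_j^\top B_j$, and the symmetric matrices $\Lambda_j=\partial\langle C,(\bigotimes q_i)C\rangle/\partial q_j$.

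The $d$ equations $\partial h/\partial B_j=0$ then have degree at most $r-1$ in the $B_j$ and degree one in the new unknowns. The remaining $c$ equations have degree at most $r+1$ in each group. The bihomogeneous Bézout number is
$$(r+1)^c\sum_i\binom di\binom ci(r-1)^{d-i}\le(r-1)^d\big((r+1)(d+1)\big)^c .$$

The last assertion follows from Pantone's theorem [18], which states that $\mathrm{ED}(1;n)\sim C_r(r-1)^{rn}n^{-(r-1)/2}$ with $C_r>0$. ∎

## 5. Appendix

We prove Lemma 2.2. For a polynomial $f$, let $\mu_f$ be the constructible function which is zero outside $\{f=0\}$ and equals the reduced Euler characteristic of the Milnor fiber on $\{f=0\}$. For $f\equiv0$ the Milnor fiber is empty, so $\mu_f=-1$.

*Proof.* Parusiński and Pragacz [19] proved the following for a nonzero section $f$ of a line bundle $\mathcal L$ on a compact connected manifold $Z$:
$$c_{\rm SM}(\{f=0\})=\frac{c_1(\mathcal L)\,c(\mathrm TZ)-c_{\rm SM}(\mu_f)}{1+c_1(\mathcal L)} .$$
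Apply this to the homogenization of $f$ on the bundles with fiber $\mathbb P(W\oplus\mathbb C)$ over products of projective spaces that approximate the classifying space of the torus. Restricting to the origin of $W$ gives
$$(1+u)\langle f\ne0\rangle-\langle W\rangle=\langle\mu_f\rangle.\tag{5.1}$$
This identity is trivially true for $f\equiv0$ as well.

Now work over the invariant neighborhood of $0\in W$ on which $Q_w$ is non-degenerate. At points with $z\ne0$, the function $f+Q$ is a submersion, so $\mu_{f+Q}=0$. Near a point $(w,0)$, a holomorphic change of the $z$-coordinates turns $Q$ into a sum of squares. Adding a square suspends the Milnor fiber, so
$$\mu_{f+Q}(w,0)=(-1)^{\dim W'}\mu_f(w).$$
By (C1), $\langle\mu_{f+Q}\rangle=(-1)^{\dim W'}\langle\mu_f\rangle$. The lemma follows by applying (5.1) to $f$ and to $f+Q$. ∎
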